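# Identifiability in Bounded Risk-Sensitive Markov Games: Recovering a Whole Reasoning Hierarchy from the Policy of One Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a bounded risk-sensitive Markov game simulates its opponent to a finite depth and evaluates outcomes by cumulative prospect theory. Its rewards, intelligence level and risk parameters can be fitted to demonstrations, but it has not been known when the demonstrations determine them. We answer this question for arrival-state rewards. After an arbitrarily small random perturbation of the transitions of any sufficiently large game, the true reasoning hierarchy is the unique shallowest explanation of one agent's policy, apart from unavoidable additive constants. The policy thus reveals the agent's level, its own preferences, and the preferences it attributes to its opponent. If all layers of the hierarchy agree on each player's preferences, four actions suffice at every fixed depth, and three do not. If every layer has its own preferences, then with $m$ actions the largest recoverable level is exactly $m-3$. Recovery is stable: a number of short, unlabeled demonstrations polynomial in the number of states and the inverse size of the perturbation is enough.

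## 1 Introduction

Markov games are a standard model of interaction between people and machines. People, however, reason about each other for only a few steps, and they distort both payoffs and probabilities. Tian, Sun and Tomizuka (2021) combined these two effects in the bounded risk-sensitive Markov game (BRSMG). They asked how rewards, intelligence levels and risk parameters can be recovered from demonstrations, and they gave a gradient method that finds local optima of an approximate likelihood.

A good fit need not be the right explanation. A driver may yield because she dislikes collisions, because she overweights their probability, or because she believes the other driver is in a hurry. She may also believe that the other driver expects her to yield. These explanations call for different responses from a robot. They are hard to separate because the lower levels of her reasoning take place in her mind and are never observed. Without restrictions, rewards and planning biases cannot be separated at all (Armstrong and Mindermann 2018).

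This paper shows that in a BRSMG they can be separated. A policy on $n$ states and $m$ actions consists of $(m-1)n$ numbers. We prove that, in a perturbed game, any class of hierarchies with a constant fraction fewer parameters can be recovered from these numbers. The opponent's actual behavior may be arbitrary. The only nondegeneracy condition on the agent is that no reward in its hierarchy is constant.

**Contributions.** There are three results.

1. One policy stably determines the level and the preferences in every layer of the hierarchy (Theorem 1). The guarantee is global, and it applies to a perturbation of any transition kernel.
2. The exact number of actions needed is four for the BRSMG, at any fixed level. It is $k+3$ for a level-$k$ agent whose higher-order beliefs about preferences may all differ (Theorem 2).
3. Polynomially many demonstrations of constant length suffice, even when they come from an unlabeled population with mixed levels (Theorem 3).

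The results concern information and sample size. We do not give a polynomial-time algorithm.

## 2 Related Work

**Bounded rationality.** Quantal level-$k$ reasoning goes back to Stahl and Wilson (1994). Aradillas-Lopez and Tamer (2008) obtain identified sets of payoffs under finitely many levels of rationality, and Kline (2018) identifies the decision rules that players use. Aguirregabiria and Magesan (2020) identify payoffs and first-order beliefs in dynamic games, using an exclusion restriction and knowledge of the beliefs at some states. Gill and Rosokha (2026) find that choices alone do not clearly separate levels in their repeated games. We need no data on beliefs, and we recover beliefs of higher order.

**Risk measure.** Ratliff and Mazumdar (2020) fit prospect-theoretic agents by gradient methods. Cheng, Coache and Jaimungal (2023) and Lazzati and Metelli (2024) study what behavior reveals about the risk attitude of a single decision maker. In our setting the distorted probabilities are themselves hidden, because they are produced by a simulated risk-sensitive opponent.

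**Inverse reward learning in games.** For a single agent with a known planner, identifiability is characterized by Cao, Cohen and Szpruch (2021) and Rolland et al. (2022). Guarantees in games use an observed equilibrium (Freihaut and Ramponi 2025; Liao et al. 2025) or a leader whose strategy the learner chooses (Wu et al. 2022; Bergerault, Kone and Ramponi 2026). In both cases the learner has access to the policy to which the agent responds.

The closest work is that of Tian, Sun and Tomizuka (2021) and of Khan, Li and Fridovich-Keil (2025). The latter fit agents' estimates of each other's objectives in continuous games, and they leave the observability of those estimates open. Zhang et al. (2026) use arrival-state rewards and name joint inference of rewards and internal beliefs as future work. We answer these identification questions for finite quantal level-$k$ games.

**Proof techniques.** Perturbing a worst-case input is the smoothed analysis of Spielman and Teng (2004). Comparing covering numbers with small-ball probabilities follows Sauer, Yorke and Casdagli (1991). Sontag (2002) counts the generic experiments needed to distinguish parameters. Our Lemma 3 has the same aim as Fefferman's (1994) uniqueness theorem for neural networks. The additional difficulty here is that the perturbation changes every hidden value function through the Bellman equations.

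## 3 Preliminaries

### 3.1 Markov Game

There are $n$ states, forming a set $S$, and each of two players has $m\ge2$ actions. The discount factor $\delta\in(0,1)$ and the kernel $P(s'\mid s,a,b)$ are known to the players and to the learner. A reward is a function $r:S\to[1,R]$, with $R>1$, collected on arrival at a state. We write $\operatorname{osc} r=\max r-\min r$.

Let $P_0$ be any kernel, possibly deterministic, and let $0<\varepsilon\le1$. The *$\varepsilon$-perturbation* of $P_0$ is
$$P=(1-\varepsilon)P_0+\varepsilon N,$$
where the distributions $N(\cdot\mid s,a,b)$ are independent and uniform on the simplex. The kernel is drawn once, and the agents plan in the resulting game.

### 3.2 Quantal Level-k Model

A level-$k$ agent carries layers $0,\dots,k$. Layer $k$ is the agent itself, layer $k-1$ is its model of the opponent, and ownership continues to alternate. Each layer $j\ge1$ makes a logit response to the layer below. Layer $0$ is the follower of Tian, Sun and Tomizuka (2021): it sees the action of layer $1$ and makes a logit choice on its immediate reward.

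### 3.3 Cumulative Prospect Theory

We use the functions of Tversky and Kahneman (1992),
$$u(x)=x^\alpha,\qquad w(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},$$
with $\alpha\in[\alpha_{\min},1]$, $0<\alpha_{\min}<1$, and $\gamma\in[0.4,1]$. In this range $w'>0$ on $(0,1)$. Indeed, with $x=p/(1-p)$, the derivative has the sign of $x+\gamma-(1-\gamma)x^\gamma$. This is positive because $x^\gamma\le\gamma x+1-\gamma$ and $\gamma>(1-\gamma)^2$.

**Definition 1 (CPT value).** Let positive outcomes $x_1,\dots,x_m$ have distribution $q$. Let $\tau$ sort them in decreasing order, and put $\tau[i]=\{\tau(1),\dots,\tau(i)\}$. Then
$$\mathbb{CPT}(x,q)=u(x_{\tau(m)})+\sum_{i<m}\big(u(x_{\tau(i)})-u(x_{\tau(i+1)})\big)\,w\big(q(\tau[i])\big).\tag{1}$$

This value does not depend on how ties are broken. It is monotone in the utilities $u(x_b)$, and adding a constant to all of them adds that constant to the value.

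## 4 Bounded Risk-Sensitive Hierarchies

### 4.1 Policies

**Definition 2 (Hierarchy).** A hierarchy $\theta$ of level $k\ge1$ consists of rewards $r=(r_0,\dots,r_k)$ and risk parameters $\phi=(\alpha_j,\gamma_j)_{j=1}^k$. We put $\alpha_0=\gamma_0=1$. The *spread* of $\theta$ is $\min\{1,\operatorname{osc}r_0,\dots,\operatorname{osc}r_k\}$.

We first describe the reasoning at one state. An *array* $M$ assigns to each joint action a vector in $(0,\infty)^{k+1}$, with one payoff for each layer. When discussing layer $j$, we write $M[a,b]$ for the entry at which the owner of that layer plays $a$ and the other player plays $b$. The beliefs are
$$q_1(b\mid a)\propto\exp M_0[a,b],\qquad q_j(b\mid a)=p_{j-1}(b)\quad(j\ge2).$$
For $j\ge1$, using the functions $u_j,w_j$ with parameters $\alpha_j,\gamma_j$, set
$$Q_j(a)=\mathbb{CPT}_j\big(M_j[a,\cdot],q_j(\cdot\mid a)\big),\qquad p_j=\operatorname{softmax}Q_j,\qquad V_j=\max_aQ_j(a).\tag{2}$$
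Write $V(M)=(0,V_1,\dots,V_k)$. The states are linked by
$$W(s)=r(s)+\delta V(M(s)),\qquad M(s)(a,b)=\sum_{s'}P(s'\mid s,a,b)\,W(s').\tag{3}$$

Put $B=R/(1-\delta)$. Given the lower layers, the equation for $W_j$ is a $\delta$-contraction of $[1,B]^S$, because $u_j$ is $1$-Lipschitz on $[1,B]$. So (3) has a unique solution in this range. The agent's policy is
$$\pi^\theta(\cdot\mid s)=p_k(M(s)).$$

Two classes are of particular interest.

- In the **shared class**, layers with the same owner have the same reward and, above layer $0$, the same risk parameters. For deterministic $P$ this is the BRSMG with arrival-state rewards. Equation (3) extends it by averaging over transition noise, while CPT still applies to the opponent's action.
- In the **subjective class**, all layers are unrestricted. For example, the agent may believe that its opponent misjudges it.

### 4.2 Three Properties of a Single State

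Fix a permutation $\tau_{j,a}$ for each layer and action, and an action $a_j$ for each layer. Using these in (1) and (2), in place of the sorting permutations and the maximizers, defines a *branch*. There are finitely many branches, and each is analytic in $(\phi,M)$ on all positive arrays. The actual functions are continuous selections of branches. They are therefore Lipschitz on compact boxes.

For $v\in\mathbb R^{k+1}$ and $h\in\mathbb R^{m\times m}$, let $v\otimes h$ have entries $h(a,b)v$. The following lemmas are proved in Section A of the supplementary material.

**Lemma 1 (Values leave proper subspaces).** Let $A\subset\mathbb R^{k+1}$ be an affine subspace with direction space $L$, and suppose that no coordinate is constant on $A$. If $V$ is constant modulo $L$ on a nonempty relatively open set of positive arrays in $A^{m\times m}$, then $L=\mathbb R^{k+1}$.

**Lemma 2 (Every direction moves the policy).** For every branch and every $v\ne0$, the linear map $h\mapsto Dp_k(M)[v\otimes h]$ has rank $m-1$ on a dense open set of positive arrays.

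**Lemma 3 (Layers cannot be mixed).** Let $m\ge3$. Let $x\mapsto\tilde x$ be an affine map of $\mathbb R^{k+1}$, and apply it to each entry of $M$ to obtain $\tilde M$. Suppose that
$$p_k(M;\phi)=p_k(\tilde M;\tilde\phi)$$
on a nonempty open set on which both arrays are positive. Then $\tilde\phi=\phi$ and $\tilde x=x+d$, where $(1-\alpha_j)d_j=0$ for all $j$.

## 5 The Inverse Reward Learning Problem

### 5.1 Formulation

A constant added to $r_j$ has no effect on behavior when $\alpha_j=1$. For hierarchies of the same level we therefore measure error by
$$\operatorname{dist}(\theta,\tilde\theta)=\max_j\max\Big\{|\alpha_j-\tilde\alpha_j|,\ |\gamma_j-\tilde\gamma_j|,\ \operatorname{osc}(r_j-\tilde r_j),\ (1-\alpha_j)\|r_j-\tilde r_j\|_\infty\Big\}.$$
In a layer with $\alpha_j<1$, zero error means that the reward is recovered exactly, with no ambiguity of scale, shift or shaping.

A hierarchy $\theta$ of level $k$ is *identified* in a class $\Theta$ if every $\tilde\theta\in\Theta$ of level at most $k$ with the same policy has level $k$ and $\operatorname{dist}(\theta,\tilde\theta)=0$. A learner who does not know $k$ then recovers $\theta$ by choosing the shallowest explanation.

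A class has *dimension at most $D$* if, for each level and each $\eta\in(0,1]$, its members of that level can be covered by $(5R/\eta)^D$ sets of sup-norm diameter $\eta$. By the usual volume bound, this holds if they lie in a $D$-dimensional affine space. So linear feature models are included. The shared class has dimension at most $2n+4$. The subjective class with levels up to $k$ has dimension at most $(k+1)n+2k$.

### 5.2 Identification from One Policy

**Theorem 1.** Fix $m\ge3$, $K\ge1$ and $\kappa\in(0,1]$. There is a constant $C=C(m,K,\kappa,\delta,R,\alpha_{\min})$ with the following property. Suppose that

- $n\ge C$, and $P$ is the $\varepsilon$-perturbation of an arbitrary kernel;
- $\Theta$ is a fixed class of dimension at most $D\le(m-1-\kappa)n$;
- $\theta$ is a fixed hierarchy of level $k\le K$ and spread at least $\sigma>0$.

Let $0<\lambda\le\varepsilon\sigma/(Cn)$. Then, with probability at least $1-\lambda$, every $\tilde\theta\in\Theta$ of level $\tilde k\le k$ satisfies
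$$\|\pi^{\tilde\theta}-\pi^\theta\|_\infty\le\lambda^C\quad\Longrightarrow\quad\tilde k=k\ \text{ and }\ \operatorname{dist}(\theta,\tilde\theta)\le\lambda.$$

*Proof outline.* The full argument is in Section B. By (3), the rewards, risk parameters and arrays determine $W$ without reference to $P$. Once $W$ is fixed, the array entries are independent random averages of the points $W(s)$. This gives a union bound over all solutions of the Bellman equations.

Lemma 1 then shows that the points $W(s)$ affinely span $\mathbb R^{k+1}$. Now compare $W$ with the values $\tilde W$ of a competitor. If $W$ is not an affine function of $\tilde W$, Lemma 2 shows that agreement of the policies imposes $m-1$ constraints at nearly every state. The competitor has too few parameters to meet them. Otherwise the two are related by one affine map common to all states, and Lemma 3 forces this map to be a translation. ∎

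**Theorem 2.** Fix a level $k\ge1$ and a number of actions $m$.

1. Suppose the class is shared and $m\ge4$, or the class is subjective and $m\ge k+3$. For all sufficiently large $n$, every level-$k$ member with nonconstant rewards is identified under Lebesgue-almost every kernel, and the bounds of Theorem 1 apply.
2. Suppose the class is shared and $m\le3$, or the class is subjective and $m\le k+2$. For every $n$ and every kernel, Lebesgue-almost every level-$k$ member is not identified.

*Proof.* For part 1, discard the levels above $k$. For large $n$ the remaining class has dimension at most $(m-\tfrac32)n$, so Theorem 1 applies. Take $\varepsilon=1$ and let $\lambda\to0$. For each integer $i\ge1$, the kernels that admit an exact competitor of lower level, or one at distance more than $1/i$, form a null set. Take the union over $i$.

For part 2, fix the value of $r_0$ at one state. At least $2n+1$ free parameters remain in the shared class, and $(k+1)n+2k-1$ remain in the subjective class. In each case this exceeds $(m-1)n$.

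The map $\theta\mapsto\pi^\theta$ is definable in the sense of Section B.1. The parameters that are alone in their fiber form a definable set that injects definably into $\mathbb R^{(m-1)n}$. This set has dimension at most $(m-1)n$, so it is null. Almost every $\theta$ has $\alpha_1,\dots,\alpha_k<1$, and then any other point of its fiber is at positive distance from it. Integrate over the fixed value of $r_0$. ∎

### 5.3 The Inverse Learning Algorithm

Consider a population of at most $K$ unknown hierarchies in $\Theta$. Each has level at most $K$, spread at least $\sigma$ and frequency at least $\lambda$. A demonstration draws one hierarchy, without revealing it, and records the states and joint actions $(S_i,A_i,B_i)$ for $i=0,\dots,2K$. The actions $A_i$ follow that hierarchy's policy. The initial state and the opponent's behavior are arbitrary. Demonstrations are independent.

> **Algorithm 1: Shallowest consistent hierarchies**
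>
> **Input:** the demonstrations, $P$, $\Theta$, and tolerances $\rho=\lambda^C$ and $\zeta=\tfrac12\lambda^{K+1}(\rho/2)^{2K}$.
>
> 1. For each sequence $(s_1,a_1,\dots,s_l,a_l)$ with $1\le l\le2K$, average the following over the demonstrations:
> $$\prod_{i=1}^l\frac{\mathbf 1\{S_i=s_i,\ A_i=a_i\}}{P(S_i\mid S_{i-1},A_{i-1},B_{i-1})}.\tag{4}$$
> 2. Find a distribution $\hat\mu$ on at most $K$ policies, with weights at least $\lambda$, whose moments $\int\prod_i\pi(a_i\mid s_i)\,d\hat\mu$ are within $\zeta$ of these averages.
> 3. For each atom $\hat\pi$, return a hierarchy $\hat\theta\in\Theta$ of least level with $\|\pi^{\hat\theta}-\hat\pi\|_\infty\le\rho/2$.

**Theorem 3.** Under the conditions of Theorem 1, there is a constant $C'$, depending on the same quantities as $C$, such that $\lceil\lambda^{-C'}\rceil$ demonstrations give the following with probability at least $1-(K+2)\lambda$. Every hierarchy $\theta$ in the population has an output $\hat\theta$ of the same level with $\operatorname{dist}(\theta,\hat\theta)\le\lambda$. Conversely, every output corresponds in this way to a member of the population.

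*Proof outline.* The statistics (4) are unbiased estimates of the moments of the population's policies. Moments up to order $2K$ locate $K$ atoms, and Theorem 1 applies to each. Section C gives the details. ∎

## 6 The Navigation Example

The agents of Tian, Sun and Tomizuka (2021) move in a room with five actions and have level at most two.

**Five actions.** Take a sufficiently large room with perturbed transitions and nonconstant arrival-state rewards. In the shared class, one agent's policy determines its level and both reward maps, even as arbitrary functions of the joint position. In the subjective class, level two is exactly the limit. A level-2 agent reveals what it wants, what it thinks the other wants, and, up to a constant, what it thinks the other thinks it wants. We have not computed $C$, so we make no claim about the particular room used in their experiments.

**The perturbation is needed.** Suppose the agents move deterministically and independently, from $(x,y)$ to $(T^1(x,a),T^2(y,b))$. For a level-1 agent, $M[a,b]=W(T^1(x,a),T^2(y,b))$. Hence $Q_1(a)$ depends only on the pair $(T^1(x,a),y)$, and the policy factors through at most $n$ numbers. The argument for Theorem 2(2) shows that almost every level-1 hierarchy with unrestricted arrival-state rewards is then unidentified, however many actions there are.

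## 7 Conclusion

In a large perturbed Markov game, the policy of one bounded risk-sensitive agent determines its reasoning hierarchy. The required number of actions is exactly what parameter counting predicts, and polynomially many demonstrations suffice.

Several questions remain. Our perturbation reaches every state, and it would be useful to treat noise confined to neighboring states. The exponent $C$ is not explicit, and in our proof it grows at least exponentially with $K$. We do not exclude explanations deeper than the true one, although the learner never needs them. Finally, steps 2 and 3 of Algorithm 1 are global searches, and their computational complexity is open.

---

# Supplementary Material

## A Proofs of the Single-State Lemmas

Let $H=\{\xi\in\mathbb R^m:\sum_b\xi_b=0\}$. The derivative of softmax is an isomorphism from $\mathbb R^m/\mathbb R\mathbf 1$ to $H$. In a fixed branch, the derivative of (1) with respect to an interior belief $q$ is $\Lambda_{\tau,q}(u(x))$, where
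$$\Lambda_{\tau,q}(y)[\xi]=\sum_{i<m}(y_{\tau(i)}-y_{\tau(i+1)})\,w'(q(\tau[i]))\,\xi(\tau[i]),\qquad\xi\in H.$$
The functionals $\xi\mapsto\xi(\tau[i])$ form a basis of $H^*$, and $w'>0$. So $y\mapsto\Lambda_{\tau,q}(y)$ is linear and onto $H^*$, and its kernel is $\mathbb R\mathbf1$.

Call a matrix $Y$ *regular* for layer $j$ at $q$ if the map
$$H\to\mathbb R^m/\mathbb R\mathbf1,\qquad\xi\mapsto\big(\Lambda_{\tau_{j,a},q}(Y[a,\cdot])[\xi]\big)_a$$
is invertible. The $m$ functionals can be prescribed independently. Hence the regular matrices are the complement of the zero set of a nonzero polynomial. Adding a constant to $Y$ preserves regularity.

### A.1 Proof of Lemma 1

The set on which a given branch is valid is closed, so one branch is valid on a relatively open part of the given set. Work with that branch. Let $\Omega=A\cap(0,\infty)^{k+1}$, which is convex. By analytic continuation, $V$ is constant modulo $L$ on all of $\Omega^{m\times m}$.

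At the constant array with entries $x\in\Omega$, we have $V=(0,u_1(x_1),\dots,u_k(x_k))$. Differentiating along $L$ shows that
$$\operatorname{diag}(0,u_1'(x_1),\dots,u_k'(x_k))$$
maps $L$ into itself. All $u_j'$ are positive, so the projection onto coordinate $0$ is a polynomial in this matrix. Coordinate $0$ does not vanish on $L$, so $L$ contains the $0$th coordinate axis.

Suppose that $\ell\ne0$ is orthogonal to $L$. Then $\ell_0=0$. Since we may vary $M_0$ alone,
$$\sum_{j\ge1}\ell_j\,\frac{\partial V_j}{\partial M_0}=0\quad\text{on }\Omega^{m\times m}.\tag{5}$$

Choose $v\in L$ with no zero coordinate. Choose $Y$ with no constant row or column that is regular, at the uniform belief, for every layer $j\ge2$. Consider $M=x+z\,v\otimes Y$ as $z\to0$. All beliefs are uniform at $z=0$. So the derivative of $Q_j(a)$ with respect to its belief is
$$z\,v_j\,u_j'(x_j)\,\Lambda_{\tau_{j,a},\mathrm{unif}}(Y[a,\cdot])+O(z^2).$$
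The chain rule gives $\partial Q_j/\partial M_0=z^jT_j+O(z^{j+1})$ for linear maps $T_j:\mathbb R^{m\times m}\to\mathbb R^m$.

The map $T_1$ is onto, because its coordinate $a$ is a nonzero functional of $M_0[a,\cdot]$ alone. Suppose $T_{j-1}$ is onto modulo $\mathbf1$. Its composition with the derivative of softmax is then onto $H$. By the choice of $Y$, the map $T_j$ is onto modulo $\mathbf1$, and none of its coordinates is zero.

In our branch $V_j=Q_j(a_j)$, so $\partial V_j/\partial M_0$ vanishes to order exactly $j$ in $z$. The term of (5) with the least $j$ such that $\ell_j\neq0$ cannot cancel. This is a contradiction. ∎

### A.2 Proof of Lemma 2

By analyticity it suffices to find one array at which the rank is $m-1$. Let $j$ be the largest index with $v_j\ne0$.

If $j\ge1$, take $M_j$ constant, with value $\xi$. The derivative of $Q_j$ with respect to its belief is then zero. The direction $h[a,b]=y_a$ changes $Q_j$ at rate $v_ju_j'(\xi)y$, so the derivative of $p_j$ is onto $H$.

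If $j=0$, take every $M_1[a,\cdot]$ nonconstant. Then $Q_1(a)$ has a nonzero derivative in $M_0[a,\cdot]$ and does not depend on the rest of $M_0$. So the derivative of $p_1$ is onto $H$.

The matrices of the remaining higher layers are not perturbed. Choose them in increasing order, so that $u_l(M_l)$ is regular at $p_{l-1}$. Each step from $p_{l-1}$ to $p_l$ then has invertible derivative. ∎

### A.3 Proof of Lemma 3

Shrink the open set so that no $M_j$ has ties and one branch is valid for each model. Work with these branches, and mark quantities of the second model with a tilde. The set $\Omega=\{x:x>0,\ \tilde x>0\}$ is open and convex. By analytic continuation, the statement
$$p_j(M)=\tilde p_j(\tilde M)\quad\text{on }\Omega^{m\times m}\tag{6}$$
holds for $j=k$. We assume (6) for some $j\ge1$, identify layer $j$, and descend.

**Step 1: the utility.** Take $M[a,b]=x^a$ with arbitrary $x^a\in\Omega$. Then $Q_j(a)=u_j(x^a_j)$, and (6) says that $u_j(x_j)-\tilde u_j(\tilde x_j)$ is constant on $\Omega$. Differentiating gives $\tilde x_j=cx_j+d_j$ with $c>0$, and
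$$\alpha_jx_j^{\alpha_j-1}=c\,\tilde\alpha_j(cx_j+d_j)^{\tilde\alpha_j-1}.$$
Taking logarithmic derivatives gives $(\alpha_j-1)(cx_j+d_j)=(\tilde\alpha_j-1)cx_j$. Hence $\tilde\alpha_j=\alpha_j$ and $(1-\alpha_j)d_j=0$, and then $c=1$.

So the utilities of the two models in layer $j$ differ by a constant. Their permutations in this layer coincide, since both sort $M_j$ on the original open set.

**Step 2: the distorted beliefs.** Fix $\xi$ such that the slice $\Omega_\xi=\{x\in\Omega:x_j=\xi\}$ is nonempty. Take $M\in\Omega_\xi^{m\times m}$, an action $a$, and $i<m$, and write $\tau=\tau_{j,a}$. Raise the entries $M_j[a,b]$ with $b\in\tau[i]$ by a small $z>0$. For $a'\ne a$,
$$Q_j(a)-Q_j(a')=\big(u_j(\xi+z)-u_j(\xi)\big)\,w_j\big(q_j(\tau[i]\mid a)\big).$$
The second model satisfies the same formula with the same first factor. By (6),
$$w_j\big(q_j(\tau[i]\mid a)\big)=\tilde w_j\big(\tilde q_j(\tau[i]\mid a)\big)\tag{7}$$
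at the raised array. Letting $z\to0$ gives (7) at $M$ as well.

**Step 3: the weighting function.** Take $M[a,b]=x^b$ with arbitrary $x^b\in\Omega_\xi$. Then $q_j(b\mid a)\propto y(x^b)$ and $\tilde q_j(b\mid a)\propto\tilde y(x^b)$, where
$$y(x)=\exp u_{j-1}(x_{j-1}),\qquad\tilde y(x)=\exp\tilde u_{j-1}(\tilde x_{j-1}).$$
This includes $j=1$, since $u_0$ is the identity. Define $\chi$ on $(0,\infty)$ by
$$\frac1{1+\chi(\omega)}=\tilde w_j^{-1}\Big(w_j\Big(\frac1{1+\omega}\Big)\Big).$$
It is analytic, and $\chi'>0$. Label the actions so that $\tau(1)=1$. Then (7) with $i=1$ reads
$$\frac{\sum_{b\ge2}\tilde y(x^b)}{\tilde y(x^1)}=\chi(\omega),\qquad\omega=\frac{\sum_{b\ge2}y(x^b)}{y(x^1)}.$$
Differentiating in $x^b$ along the slice, for $b=2,3$, gives
$$d\tilde y(x^b)=\frac{\tilde y(x^1)}{y(x^1)}\,\chi'(\omega)\;dy(x^b).$$

Since $dy\ne0$, the scalar factor on the right is a function of $x^2$ alone, and also a function of $x^3$ alone. It is therefore constant. Varying $x^2$ shows that $\chi'$ is constant on an interval, and hence everywhere. It follows that $\tilde y/y$ is constant on $\Omega_\xi$.

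Thus $q_j=\tilde q_j$ at these arrays. By (7), $w_j=\tilde w_j$ on an interval, and by analyticity on $(0,1)$. Since $w_j(p)\sim p^{\gamma_j}$ as $p\to0$, we get $\tilde\gamma_j=\gamma_j$. Now (7), for all $i$, gives $q_j=\tilde q_j$ on all of $\Omega_\xi^{m\times m}$.

**Step 4: descent when $j\ge2$.** For the matrix $M_j=\xi+zY$ and an arbitrary belief $q$, set
$$\Psi(z,Y,q)=z^{-1}\big(Q_j-u_j(\xi)\mathbf1\big)\bmod\mathbf1.$$
This extends analytically to $z=0$. Fix $M^\circ\in\Omega_\xi^{m\times m}$. Let $q^\circ$ be the common belief of the two models there, and let $Y^\circ$ be regular at $q^\circ$. By the inverse function theorem, $\Psi(z,Y,\cdot)$ is injective on one fixed neighborhood of $q^\circ$ for all $(z,Y)$ near $(0,Y^\circ)$.

Fix a small $z\ne0$. Consider arrays with $M_j=\xi+zY$, with $Y$ near $Y^\circ$, and with the other matrices near those of $M^\circ$. Both $p_{j-1}(M)$ and $\tilde p_{j-1}(\tilde M)$ lie in the neighborhood of $q^\circ$. By (6) and Steps 1 and 3, they have the same image under $\Psi(z,Y,\cdot)$. So they are equal. These arrays form an open set, and analytic continuation gives (6) for $j-1$.

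**Step 5: layer $0$.** For $j=1$, Step 3 says that $\tilde x_0-x_0$ is constant on $\Omega_\xi$. Hence $\tilde x_0=x_0+cx_1+d_0$ for some $c$ and $d_0$. Start from a constant array and raise $M_1[a,\tau(1)]$ by $z$. Equation (7) at the raised array gives
$$\frac1m=\frac{\exp(cz)}{\exp(cz)+m-1}.$$
So $c=0$. ∎

## B Proof of Theorem 1

### B.1 Sublevel Sets

*Definable* means globally subanalytic. Restrictions of analytic functions to compact boxes are definable, and definability is preserved by first-order constructions. In particular, the functions of Section 4 are definable on compact boxes of positive arrays. We use three standard facts.

- **Dimension.** Definable injections preserve dimension. A definable subset of $\mathbb R^J$ has a boundary of dimension less than $J$, and a definable set of dimension less than $J$ is null (van den Dries and Miller 1996).
- **Łojasiewicz inequality.** Let $f_1,f_2\ge0$ be continuous definable functions on a compact definable set, with $f_2=0$ wherever $f_1=0$. Then $f_2\le C_1f_1^{\,c}$ for some $C_1$ and some $c\in(0,1]$ (Bierstone and Milman 1988, Theorem 6.4).
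- **Uniform covering.** In a uniformly bounded definable family of sets of dimension less than $J$, each set is covered by $O(\rho^{1-J})$ balls of radius $\rho\in(0,1]$. The constant is uniform over the family (Yomdin and Comte 2004, Chapter 5).

**Lemma 4.** Let $Z$ and $\mathcal D\subset Z\times\mathbb R^J$ be compact and definable, with $J\ge1$. Let $f$ on $\mathcal D$ and $\Delta\ge0$ on $Z$ be continuous and definable. Suppose that $\Delta(z)=0$ whenever $f(z,\cdot)$ vanishes on a nonempty open subset of $\mathbb R^J$. Then there is $c>0$ such that, uniformly over $\eta\in(0,1]$ and $z$ with $\Delta(z)>0$, the set
$$X=\{Y\in\mathcal D_z:|f(z,Y)|\le\eta\}$$
is covered by $O(\eta^{c-J}/\Delta(z))$ sets of diameter $\eta$.

*Proof.* Consider the triples $(z,Y,\rho)$ with $0\le\rho\le1$ for which the closed ball of radius $\rho$ about $Y$ lies in $\mathcal D_z$. They form a compact definable set. Let $\Phi$ be the maximum of $|f(z,\cdot)|$ on that ball. It is continuous and definable, and $\Phi=0$ implies $\rho\Delta(z)=0$. Hence $\rho\Delta(z)\le C_1\Phi^c$.

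Put $\rho=C_2\eta^c/\Delta(z)$, where $C_2$ exceeds both $C_1$ and $\max\Delta$. Then $\rho\ge\eta$. If $\rho>1$, the trivial bound $O(\eta^{-J})$ suffices. Otherwise $X$ contains no ball of radius $\rho$, so it lies within distance $\rho$ of its boundary. It is then covered by $O(\rho^{1-J})$ balls of radius $2\rho$, and so by $O(\rho\,\eta^{-J})$ sets of diameter $\eta$. ∎

### B.2 A Union Bound over Bellman Solutions

Put $t_i=\lambda^{\nu^i}$, where $\nu\ge K+3$ is a large constant. We choose $\nu$ first and then a large $C\ge\nu^{2K+4}$. Constants in $O(\cdot)$ depend only on $m,K,\kappa,\delta,R,\alpha_{\min}$. In particular, they do not depend on $\nu$ or $C$.

Each argument below uses two consecutive scales, $t=t_i$ and $\eta=t_{i+1}=t^\nu$. The quantities $n/\varepsilon$ and $1/\sigma$, and any fixed constant, are at most $1/t$. Distances between families indexed by states are maxima over states. Probabilities of bad events may be read as outer probabilities.

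A *cloud* is a map $S\to\mathbb R^E$. The cloud of a hierarchy is $W$. The cloud of a pair of hierarchies is $(W,\tilde W)$, and the arrays of the pair are $(M,\tilde M)$. A cloud is *$(e,t)$-wide* if it has $e+1$ points whose differences from the first span a parallelepiped of $e$-dimensional volume at least $t^e$.

If an $(e,t)$-wide cloud has a point farther than $\eta\le t$ from the affine span of those points, then it is $(e+1,\eta)$-wide. We call this the *extension step*.

**Lemma 5.** Let $\mathcal L$ be either $\{\theta\}$, with $D_{\mathcal L}=0$, or the set of pairs $(\theta,\tilde\theta)$ with $\tilde\theta\in\Theta$ of one fixed level $\tilde k\le k$, with $D_{\mathcal L}=D$. Let $\mathcal M$ be a nonrandom set of families of arrays, covered by
$$t^{-O(n)}\eta^{\,g-em^2n}$$
sets of diameter $O(\eta)$. The probability that some member of $\mathcal L$ has an $(e,t)$-wide cloud and has its arrays in $\mathcal M$ is at most $t^{-O(n)}\eta^{\,g-D_{\mathcal L}}$.

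*Proof.* First fix an $(e,t)$-wide cloud $W^\circ$, with witnessing states $s_0,\dots,s_e$. The coordinates of $N(\cdot\mid s,a,b)$ other than $s_0$ have density $(n-1)!$. The coordinates outside the witnessing states range over a set of volume $1/(n-1-e)!$. With those fixed, $\sum_{s'}P(s'\mid s,a,b)W^\circ(s')$ is an affine function of the coordinates $s_1,\dots,s_e$. This function multiplies $e$-dimensional volume by at least $(\varepsilon t)^e$. So the sum lies in a given ball of radius $O(\eta)$ with probability at most
$$\big(O(n\eta/(\varepsilon t))\big)^e\le t^{-O(1)}\eta^e.\tag{8}$$

Cover $\mathcal L$ by $(5R/\eta)^{D_{\mathcal L}}$ sets of diameter $\eta$, and take products with the sets covering $\mathcal M$. For each product cell in which the event can occur, fix one occurrence, under any kernel. Call its cloud $W^\circ$ and its arrays $M^\circ$. These are nonrandom.

Consider any other occurrence in that cell, with kernel $P$. By the first equation of (3) and the Lipschitz continuity of $V$, its cloud is within $O(\eta)$ of $W^\circ$. The second equation of (3) then gives
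$$\sum_{s'}P(s'\mid s,a,b)W^\circ(s')=M^\circ(s)(a,b)+O(\eta)\quad\text{for all }s,a,b.$$
These $m^2n$ events are independent. Apply (8) to each and sum over the cells. ∎

If $g-D_{\mathcal L}$ is at least a positive constant times $n$, the bound in Lemma 5 is at most $\lambda^2$ for large $\nu$. We call an event *negligible* if its probability is $O(\lambda^2)$.

**Frames.** A *frame* is a point $x\in[1,B]^E$ together with an $E\times e$ matrix $U$ with orthonormal columns. For $Y\in(\mathbb R^e)^{m\times m}$, write $x+UY$ for the array with entries $x+UY(a,b)$. The domain $\mathcal D$ of the frame consists of those $Y$ for which all coordinates of this array lie in $[\tfrac12,2B]$.

Array entries are convex combinations of cloud points. So if a cloud is within $\eta$ of $x+\operatorname{range}U$, its arrays are $x+UY(s)+O(\eta)$ for some $Y(s)\in\mathcal D$.

**The sublevel bound.** Put $\kappa'=\kappa/(2m)$. We use the following consequence of Lemmas 4 and 5 three times. Let $z$ consist of a frame and $O(1)$ further bounded parameters. Let $f(z,Y)$ be a Lipschitz test function that satisfies Lemma 4 with some $\Delta$. Then an event is negligible if it forces the following for some $z$ with $\Delta(z)\ge t^{O(1)}$:

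1. The cloud of $\theta$ is $(e,t)$-wide.
2. There are $Y(s)$ such that $x+UY(s)$ has coordinates within $O(\eta)$ of $[1,B]$, and its first $k+1$ coordinates equal $M(s)+O(\eta)$.
3. In at least $\kappa'n$ states, $|f(z,Y(s))|=O(\eta)$.

To see this, round $z$ to an $\eta$-net of the parameters that satisfy the bound on $\Delta$. The net has size $\eta^{-O(1)}$, and rounding preserves conditions 2 and 3. There are at most $2^n$ choices for the states in condition 3. At each of them, Lemma 4 covers the possible $Y(s)$ by $t^{-O(1)}\eta^{c-em^2}$ sets of diameter $O(\eta)$. At every other state, $O(\eta^{-em^2})$ sets suffice.

Lemma 5 therefore applies with $\mathcal L=\{\theta\}$ and
$$g=c\kappa'n-O(1)\ge c\kappa'n/2,$$
where the inequality uses $n\ge C$. The test may also depend on the fixed quantities $\phi$ and $r(s)$. We include these in $Z$ when applying Lemma 4, so that the constants are uniform, but they need no rounding.

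### B.3 The True Values Have Full Dimension

Every cloud is $(0,t_0)$-wide. Repeat the extension step as long as possible. This gives $e\le k+1$ such that $W$ is $(e,t)$-wide and lies within $\eta$ of $x+\operatorname{range}U$ for a frame of dimension $e$. Here $t=t_e$ and $\eta=t_{e+1}$.

The numbers $V_j(M(s))$ lie between $u_j(\min W_j)$ and $u_j(\max W_j)$ for $j\ge1$, and $V_0=0$. So their oscillation is at most $\operatorname{osc}W_j$. By (3), $\operatorname{osc}W_j\ge\sigma/2$ for every $j$. It follows that $e\ge1$ and that every row of $U$ has norm at least $t$.

Suppose $e\le k$. Use
$$f=(I-UU^\top)\big(r(s)+\delta V(x+UY)-x\big),\qquad\Delta=\text{the least norm of a row of }U.$$
Lemma 1 verifies the hypothesis of Lemma 4. By (3), $|f|=O(\eta)$ at every state. The sublevel bound shows that this case is negligible. We may therefore assume:

> **(I)** The cloud $W$ is $(k+1,t_{k+1})$-wide.

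### B.4 Most States Respond to Every Direction

For a unit vector $v\in\mathbb R^{k+1}$, let $G(v,M)$ be the minimum, over branches, of the $(m-1)$st largest singular value of $h\mapsto Dp_k(M)[v\otimes h]$. This function is Lipschitz and definable on compact boxes. By Lemma 2, $G(v,\cdot)$ does not vanish on any open set.

Apply the sublevel bound with $e=k+1$, $U=I$, $t=t_{k+1}$, $f=G$ and $\Delta=1$, and include $v$ in $z$. Outside a further negligible event:

> **(II)** For every unit vector $v$, at least $(1-\kappa')n$ states satisfy $G(v,M(s))>t_{k+2}$.

### B.5 A Competitor Cannot Miss a Direction

Assume (I) and (II). Let $\tilde\theta\in\Theta$ have level $\tilde k\le k$ and satisfy $\|\pi^{\tilde\theta}-\pi^\theta\|_\infty\le\lambda^C$.

Projections do not increase volume, so the joint cloud $(W,\tilde W)$ is $(k+1,t_{k+2})$-wide. Repeating the extension step gives $e$, with $k+1\le e\le k+\tilde k+2$, such that this cloud is $(e,t)$-wide and lies within $\eta$ of the subspace of an $e$-dimensional frame. Now $t=t_{e+1}$ and $\eta=t_{e+2}$. Note that $t\le t_{k+2}$ and $\lambda^C\le\eta$.

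We show that the existence of such a competitor with $e>\tilde k+1$ is negligible. Fix $e$ and $\tilde k$. Since $e>\tilde k+1$, the range of $U$ contains a unit vector of the form $(v,0)$. Take it as the first column of $U$. Round $\tilde\phi$ and the frame to an $\eta$-net, keeping this form of the first column.

Write $(M,\tilde M)=x+UY$. By (II), for at least $(1-\kappa')n$ states the coordinates $Y(s)$ lie in
$$\mathcal Y=\big\{Y\in\mathcal D:\ |p_k(M)-\tilde p_{\tilde k}(\tilde M)|=O(\eta),\ \ G(v,M)\ge t/2\big\}.$$

**Claim.** The set $\mathcal Y$ is covered by $t^{-O(1)}\eta^{\,m-1-em^2}$ sets of diameter $O(\eta)$.

*Proof.* Write $Y=(h,Y')$, where $h\in\mathbb R^{m\times m}$ is the coefficient of the first column. The array $\tilde M$ does not depend on $h$.

Divide the range of $Y'$ into $O(\eta^{-(e-1)m^2})$ cubes of side $\eta$, and freeze $Y'$ at one point of each. Every point of $\mathcal Y$ above a given cube satisfies, for one of the $O(1)$ branches,
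$$|\psi(h)-p^*|=O(\eta),\qquad s_{m-1}(D\psi(h))\ge t/4.\tag{9}$$
Here $\psi$ is that branch of $p_k$ as a function of $h$, the vector $p^*$ is fixed, and $s_{m-1}$ is the $(m-1)$st largest singular value.

Divide the range of $h$ into $t^{-O(1)}$ cubes of side $t^2$. Consider one that contains a solution of (9). Second derivatives are bounded, so $D\psi$ varies by at most $t/8$ on this cube. Hence there is an $(m-1)$-dimensional subspace along which $\psi$ multiplies distances by at least $t/8$ throughout the cube.

Divide the orthogonal complement of this subspace into cubes of side $\eta$. Only $O(\eta^{-(m^2-m+1)})$ of them are relevant. Above each, the solutions of (9) have diameter $O(\eta/t)$, so they are covered by $t^{-O(1)}$ sets of diameter $\eta$. Multiplying these counts proves the claim. ∎

Use the trivial cover at the remaining states. Sum over the net and over the at most $2^n$ choices of states. Lemma 5, now applied to pairs, has
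$$g=(m-1)(1-\kappa')n-O(1),\qquad g-D\ge\kappa n/2-O(1)\ge\kappa n/4.$$
So this event is negligible. Outside it, every competitor has $k+1\le e\le\tilde k+1$. That is,
$$\tilde k=k,\qquad e=k+1.$$

### B.6 The Remaining Affine Map Is Nearly a Translation

Now $t=t_{k+2}$ and $\eta=t_{k+3}$. Write the base point of the joint frame as $(x,\tilde x)$, and split its matrix into square blocks $U$ and $\tilde U$. There are bounded vectors $y(s)$ with
$$W(s)=x+Uy(s)+O(\eta),\qquad\tilde W(s)=\tilde x+\tilde Uy(s)+O(\eta).\tag{10}$$
By (I), $t^{k+1}\le O(|\det U|)+O(\eta)$. Hence $|\det U|\ge t^{k+2}$.

Put $d=\tilde x-x$ and
$$\Gamma=\|U-\tilde U\|+|\phi-\tilde\phi|+\sum_j(1-\alpha_j)|d_j|.$$
Use the test
$$f=p_k(x+UY;\phi)-p_k(\tilde x+\tilde UY;\tilde\phi),\qquad\Delta=|\det U|\,\Gamma.$$
Suppose $f$ vanishes on an open set and $U$ is invertible. Lemma 3, applied to $y\mapsto\tilde x+\tilde UU^{-1}(y-x)$, gives $\Gamma=0$. So the hypothesis of Lemma 4 holds.

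The policies agree within $\eta$, so $|f|=O(\eta)$ at every state. If $\Gamma\ge\lambda^2$, then $\Delta\ge t^{k+4}$. The competitor enters this test only through the frame and $\tilde\phi$, which are $O(1)$ numbers. The sublevel bound therefore applies with no union over its rewards. Outside a negligible event, every competitor has $\Gamma<\lambda^2$.

It remains to recover the rewards. By (10) and (3),
$$\tilde W=W+d+O(\lambda^2),\qquad\tilde M=M+d+O(\lambda^2).$$
On $[1,B]$ we have $|u_j'-1|=O(1-\alpha_j)$. Together with $\Gamma<\lambda^2$, this gives
$$\tilde u_j(\tilde M_j)=u_j(M_j)+d_j+O(\lambda^2).$$
A constant shift of the utilities shifts (1) by the same constant and leaves the softmax unchanged. By induction on $j\ge1$, the beliefs of the two models differ by $O(\lambda^2)$, and $\tilde V_j=V_j+d_j+O(\lambda^2)$. Equation (3) now yields
$$\tilde r_0-r_0=d_0+O(\lambda^2),\qquad\tilde r_j-r_j=(1-\delta)d_j+O(\lambda^2)\quad(j\ge1).$$

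Thus $\operatorname{dist}(\theta,\tilde\theta)=O(\lambda^2)\le\lambda$. We discarded $O(1)$ negligible events, of total probability $O(\lambda^2)\le\lambda$. This proves Theorem 1. ∎

## C Proof of Theorem 3

We may assume $C\ge4m$. With probability at least $1-K\lambda$, the conclusion of Theorem 1 holds for every member of the population.

**Moments.** An entry of $N$ is below $x$ with probability at most $nx$. So some entry of $P$ is below $\lambda^4$ with probability at most $n^3m^2\lambda^4/\varepsilon\le\lambda$. Outside this event, the statistic (4) lies in $[0,\lambda^{-8K}]$.

Given the hierarchy $\theta$ and the history through time $i-1$, the $i$th factor of (4) has mean $\pi^\theta(a_i\mid s_i)$. Hence (4) has mean $\int\prod_i\pi(a_i\mid s_i)\,d\mu$, where $\mu$ is the population's distribution of policies.

There are at most $\lambda^{-2K}$ statistics, and $1/\zeta$ is bounded by a fixed power of $1/\lambda$. By Hoeffding's inequality, for a large constant $C'$, all averages are within $\zeta$ of their means with probability at least $1-\lambda$. Then $\mu$ is feasible in step 2. For any feasible $\hat\mu$, the moments of $\mu$ and $\hat\mu$ up to degree $2K$ differ by at most $2\zeta$.

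**Atoms.** We use the standard moment argument for finite mixtures (compare Lindsay 1989). Let
$$F(\pi)=\prod_{\hat\pi\in\operatorname{supp}\hat\mu}\|\pi-\hat\pi\|_2^2.$$
This nonnegative polynomial has degree at most $2K$. The absolute values of its coefficients sum to at most $(4nm)^K\le\lambda^{-K}$. Since $\int F\,d\hat\mu=0$, we have $\int F\,d\mu\le2\zeta\lambda^{-K}$.

Every atom of $\mu$ has mass at least $\lambda$, so $F\le(\rho/2)^{2K}$ at that atom. It therefore lies within $\rho/2$ of an atom of $\hat\mu$. The same argument applies with the two measures exchanged.

**Hierarchies.** Suppose $\theta$ belongs to the population and $\pi^\theta$ is within $\rho/2$ of an atom $\hat\pi$. Then $\theta$ is feasible in step 3. So the output $\hat\theta$ has level at most that of $\theta$, and $\|\pi^{\hat\theta}-\pi^\theta\|_\infty\le\rho=\lambda^C$. By Theorem 1, the levels are equal and $\operatorname{dist}(\theta,\hat\theta)\le\lambda$. ∎
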